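\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yhat}{{\hat y}}
\newcommand{\Yhat}{{\hat Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\mem}{mem}

\title{When Does Fairness Require Memorization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual safeguard against gaming of a fairness metric is to impose it on a rich family of subgroups. We show that this safeguard forces a classifier to memorize training records, and we determine how many. For statistical parity, equal opportunity and equalized odds with tolerance $\alpha$ on a family of VC dimension $d$, the worst-case number is $\Theta(d/\alpha)$. The lower bound holds at every sample size, even if the true label probabilities are given to the learner. It is witnessed by a single black-box attack that works against all learners and recovers the exact protected attributes of that many training records. Conversely, we give a learner that competes with the most accurate fair classifier and is differentially private for all but $O(d/\alpha)$ records. Every family of finite VC dimension requires either no memorization or $\Theta(1/\alpha)$ memorized records, according to whether its Littlestone dimension is finite. The same results hold for multiaccuracy.
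\end{abstract}

\section{Introduction}

Statistical parity, equal opportunity and equalized odds compare the average behaviour of a classifier on two groups. Pepin, Igel and Selvan~\cite{pepin} showed that these metrics can be gamed by memorization: perfect predictions on a well-chosen subpopulation can close the gap between the groups while creating disparities inside them. They point to the need for methods that reduce bias without this effect.

The standard way to exclude hidden disparities is to impose the metric on every member of a large family of subgroups, such as all age ranges or all combinations of age and income brackets~\cite{kearns,hkrr}. There is evidence, however, that fairness constraints themselves encourage memorization. Chang and Shokri~\cite{chang} observed that fair models reveal more about their training data than unconstrained ones. We ask whether such leakage is a defect of particular training procedures or a consequence of fairness itself. Accordingly, we count a training record as memorized when the model depends on that individual record in a detectable way. This is the sense of~\cite{chang}, whereas~\cite{pepin} models memorization by perfect prediction on a subpopulation.

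Accuracy alone can require memorization~\cite{feldman,brown}. To remove this cause, we give the learner the true label probabilities of every individual. The most accurate classifier is then available without any data, and whatever must be memorized is due to the fairness constraint.

We obtain the following results.
\begin{enumerate}
\item If the subgroups can place $r$ thresholds independently, there are populations on which every learned classifier that is $\alpha$-fair and beats guessing by a constant reveals $\Omega(r/\alpha)$ training records. More training data does not reduce this number (Theorem~\ref{thm:attack}).
\item For every family of VC dimension $d$, memorizing $O(d/\alpha)$ records suffices to be $\alpha$-fair with nearly optimal accuracy (Theorem~\ref{thm:upper}). The two bounds match up to a universal constant for standard families (Corollary~\ref{cor:natural}).
\item We characterize the families that require memorization at all, and show that its order in $\alpha$ is then exactly $1/\alpha$ (Theorem~\ref{thm:dichotomy}).
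\item The same holds for multiaccuracy. There we also show that the optimal count is unattainable if the memorized records are designated in advance (Theorem~\ref{thm:ma}).
\end{enumerate}

The next examples illustrate what these statements mean.

\begin{example}[Procurement]
An organization orders a model that satisfies equal opportunity between people below and above the age of fifty. This can be delivered with differential privacy. To prevent gaming, the organization then extends the requirement to every age cutoff. If age is recorded with unlimited precision, no contractor can promise a useful model meeting this requirement on all populations without sometimes exposing the exact ages of $\Omega(1/\alpha)$ people in the training set.
\end{example}

\begin{example}[Intersectional Audits]
An auditor may combine cutoffs on any $r$ out of $p$ numerical attributes. Corollary~\ref{cor:natural} shows that the cost is $\Theta(r/\alpha)$ memorized records. It grows with the depth of the intersections and does not depend on how many attributes are available to the auditor.
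\end{example}

\begin{example}[Consent]
A data holder must notify every person whose record is not protected by differential privacy. The learner of Theorem~\ref{thm:upper} returns the list of these people together with the model. By Theorem~\ref{thm:ma}, relying on a random set of volunteers instead can require more people by a factor of order $\log(1/\alpha)$.
\end{example}

\paragraph{Related work.}
Experiments linking fairness interventions to membership inference appear in~\cite{chang,suleymanov}. Cummings et al.~\cite{cummings} study the incompatibility of exact fairness with pure differential privacy, and Sanyal et al.~\cite{sanyal} prove a trade-off between privacy, accuracy and fairness on long-tailed data. For finitely many groups, approximate fairness and privacy are compatible~\cite{jagielski}. These works do not determine how many records fairness forces a model to reveal.

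Lower bounds on memorization for accurate learning are given in~\cite{feldman,brown,fkl}. They rely on having few examples per cluster, and they decay as more become available. In convex optimization, Attias et al.~\cite{attias} prove that membership inference is unavoidable, and Levi and Dagan~\cite{levi} strengthen this to reconstruction. Those attacks use a dimension that grows with the sample size. In our setting the family of subgroups is fixed and the sample size is arbitrary.

The closest results concern privacy with public data. Alon, Bassily and Moran~\cite{abm} (for learning) and Bassily et al.~\cite{bcmnuw} (for query release) show that $O((d/\alpha)\log(1/\alpha))$ public records suffice, and that $\Omega(1/\alpha)$ are necessary when the Littlestone dimension is infinite. Their public records are designated in advance. This restriction matters: Livni et al.~\cite{lmnp}, who introduced learners that choose which records to credit, show that a number logarithmic in the sample size then suffices for realizable learning of a fixed VC class. Our lower bound shows that subgroup fairness admits no such saving. It also has the optimal factor $d$ and recovers the records. Our upper bound has no logarithmic factor.

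The use of Ramsey's theorem in our attack follows Alon et al.~\cite{almm}; see also~\cite{livnimoran}. Bun et al.~\cite{bnsv} earlier showed how to trace one record from an interior point of a dataset. Our learner uses the one-inclusion predictor~\cite{hlw}, a three-round reweighting in the style of Schapire~\cite{schapire}, the boosting argument behind multiaccuracy~\cite{ttv,hkrr,kim}, and the exponential mechanism~\cite{mcsherry} with subsampling~\cite{klnrs}. The new step there is a multistage approximation whose costs form a geometric series.

\section{Setting and Notation}

An individual has protected attributes $W$, a score $R$ in the probability simplex $\Delta_K$, and a label $Y\in[K]$, where $K\ge2$. We write $X=(W,R)$ and let $X$ range over a countable set, for instance vectors with rational entries. A \emph{population} is a distribution of $(X,Y)$ under which the score is correct:
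\[
\PP(Y=y\mid X)=R_y .
\]
A classifier is a map $f$ from inputs to $\Delta_K$. Its prediction $\Yhat$ is drawn from $f(X)$, and its accuracy is $\acc(f)=\PP(\Yhat=Y)=\EE\langle R,f(X)\rangle$. A \emph{learner} is any randomized map from $n$ records to a classifier. The records are drawn independently from the population.

Let $\G$ be a family of subgroups, that is, of $\{0,1\}$-valued functions of $W$. Each $g\in\G$ defines a sensitive attribute $A=g(W)$. As in~\cite{pepin}, put $p^+=\PP(A=1)$, $p_y=\PP(Y=y)$ and $p_y^+=\PP(Y=y,A=1)$, define $p^-,p_y^-$ with $A=0$, and let
\begin{align*}
\Delta_{\rm s.p.}(\yhat)&=\PP(\Yhat=\yhat\mid A=1)-\PP(\Yhat=\yhat\mid A=0),\\
\Delta_{\rm eq.odds}(y,\yhat)&=\PP(\Yhat=\yhat\mid A=1,Y=y)-\PP(\Yhat=\yhat\mid A=0,Y=y).
\end{align*}
The equal opportunity gap is $\Delta_{\rm eq.odds}(y,y)$. Gaps on very small subgroups cannot be estimated, so we weight by subgroup size as in Kearns et al.~\cite{kearns}.

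\begin{definition}[Subgroup Gap]
For statistical parity, $\Gamma(f)$ is the supremum of $p^+p^-|\Delta_{\rm s.p.}(\yhat)|$ over $g\in\G$ and $\yhat$. For equalized odds it is the supremum of $(p_y^+p_y^-/p_y)|\Delta_{\rm eq.odds}(y,\yhat)|$ over $g,y,\yhat$. For equal opportunity we restrict the latter to $y=\yhat$. Terms of weight zero count as zero. We write $\opt(\tau)=\sup\{\acc(f):\Gamma(f)\le\tau\}$, where $f$ ranges over all classifiers.
\end{definition}

With $u=1$ for statistical parity and $u=R_y$ for the other two metrics, each weighted gap is the absolute value of
\begin{equation}\label{eq:gap}
\EE[g\,u\,(f_\yhat-\rho)]=\EE[g u f_\yhat]-\frac{\EE[gu]\,\EE[uf_\yhat]}{\EE[u]},
\qquad \rho=\frac{\EE[uf_\yhat]}{\EE[u]} .
\end{equation}
Note that $\rho$ does not depend on $g$. We call the four expectations in the middle expression, together with $\acc(f)$, the \emph{moments} of $f$. The function $a-bc/e$ has all partial derivatives bounded by $1$ in absolute value on the convex set $0\le b,c\le e$, $e>0$, and extends continuously to $e=0$. Hence changing every moment by at most $\kappa$ changes $\Gamma$ by at most $4\kappa$. If only the moments involving $f$ change, the bound is $2\kappa$.

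To count memorized records we use a two-sided variant of the credit attribution of~\cite{lmnp}.

\begin{definition}[Memorization]\label{def:mem}
A learner \emph{memorizes at most $k$ records}, with parameters $(\eps,\delta)$, if along with $f$ it outputs a set $I\subseteq[n]$ of size at most $k$ such that the following holds. For all datasets $S,S'$ that differ only in record $i$, and all events $E$,
\[
\PP_S\big((I,f)\in E,\ i\notin I\big)\le e^{\eps}\,\PP_{S'}\big((I,f)\in E,\ i\notin I\big)+\delta .
\]
We let $\mem(\G,\alpha)$ be the least $k$ for which, for some $n$, a learner with parameters $(1,1/(100n))$ achieves $\Gamma(f)\le\alpha$ and $\acc(f)\ge\opt(0)-\alpha$ with probability at least $2/3$ on every population.
\end{definition}

The case $k=0$ is differential privacy. The case of a fixed set $I$ is the public data model of~\cite{abm,bcmnuw}. Since $n$ is unrestricted, $\mem(\G,\alpha)$ measures the memorization that no amount of data can remove.

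\begin{definition}[Independent Thresholds]
The family $\G$ \emph{contains $r$ independent thresholds} if for every $H$ there are attribute values $w_{\ell,j}$, for $\ell\in[r]$ and $j\in[H]$, and subgroups $g_a\in\G$, for $a\in\{0,\dots,H\}^r$, with
\[
g_a(w_{\ell,j})=\one\{j\le a_\ell\}.
\]
\end{definition}

Such patterns are studied in model theory~\cite{guingona}. By a theorem of Shelah, $\G$ contains one threshold in this sense if and only if its Littlestone dimension is infinite; see~\cite{almm}. The reader may take this as the definition of infinite Littlestone dimension.

\section{Results}

All statements in this section hold for each of the three metrics. The proofs are in the appendix.

We begin with the attack. The attacker knows the population but nothing about which individuals were sampled, and it sees only predicted labels. Neither the attack nor the distribution of the population depends on the learner.

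\begin{theorem}\label{thm:attack}
Let $\G$ contain $r\ge1$ independent thresholds. Let $0<\gamma\le1/8$, $0<\alpha\le\gamma/50$, $\zeta>0$ and $n\ge1$. There are a random population and an attack such that, for every learner using $n$ records, the following hold with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] Every value output by the attack is the attribute value $W$ of a training record.
\item[(b)] If $\acc(f)\ge\frac12+\gamma$ and $\Gamma(f)\le\alpha$, then the attack outputs more than
\[
\frac{\gamma^2\,r}{100\,\alpha}
\]
distinct values.
\end{enumerate}
In (b), the condition $\Gamma(f)\le\alpha$ may be replaced by the condition that the unweighted gaps are below $\gamma/12$ in absolute value on every set $g\setminus g'$, with $g,g'\in\G$, of probability between $\alpha$ and $1/2$.

Each of the populations has $\opt(0)\ge5/8$, and $W$ is uniform on $M$ values. The number $M$ can be taken arbitrarily large. It can also be chosen so that $M$ and the number of queries are polynomial in $n,r,1/\alpha$ and $1/\zeta$.
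\end{theorem}

A value guessed without access to the model belongs to the training set with probability at most $n/M$. The recovered values are therefore facts about the sample, and could not have been inferred from the population.

The version with unweighted gaps allows a comparison with auditing. For a family of VC dimension $d$, a sample of size $O((d/\alpha)\log(1/\alpha))$ estimates all of those statistical parity gaps to constant precision~\cite{lls}. When $r$ is of order $d$, the model must thus expose, up to a logarithmic factor, as many records as an auditor needs to test it.

The next theorem is the matching upper bound. It allows $\G$ to be a union of many simple families, whose number affects only the sample size.

\begin{theorem}\label{thm:upper}
Let $\G$ be a union of $N$ families of VC dimension at most $d$, where $d\ge1$. Let $\tau\ge0$ and $\alpha,\beta,\eps\in(0,1]$. There is a learner that memorizes at most $7500\,d/\alpha$ records, with parameters $(\eps,0)$, and on every population returns with probability at least $1-\beta$ a classifier with
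\[
\Gamma(f)\le\tau+\alpha\qquad\text{and}\qquad \acc(f)\ge\opt(\tau)-\alpha .
\]
It uses $n=\widetilde O\big((d+\log(NK/\beta))/(\eps\alpha^5)\big)$ records.
\end{theorem}

The score need not be exact. If its mean $\ell_1$ distance from the true label probabilities is $\kappa$, then each moment computed from it is off by at most $\kappa$. Running the learner with $\tau+4\kappa$ gives $\Gamma(f)\le\tau+\alpha+8\kappa$ and $\acc(f)\ge\opt(\tau)-\alpha-2\kappa$.

We can now answer the question in the title.

\begin{theorem}\label{thm:dichotomy}
Let $\G$ be a finite union of families of VC dimension at most $d$, and let $0<\alpha\le1/500$. If $\G$ has finite Littlestone dimension, then $\mem(\G,\alpha)=0$. Otherwise $\G$ contains $r$ independent thresholds for some $r\ge1$, and for every such $r$,
\[
c\,\frac r\alpha\le\mem(\G,\alpha)\le C\,\frac d\alpha ,
\]
where $c,C>0$ are universal constants.
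\end{theorem}

In particular, the two-group metrics of~\cite{pepin} never require memorization. For a fixed family there is no intermediate behaviour such as $\log(1/\alpha)$ or $1/\sqrt\alpha$. For common families the dependence on the dimension is determined as well.

\begin{corollary}\label{cor:natural}
Let $W\in\mathbb Q^p$ and $0<\alpha\le1/500$. If $\G$ consists of the intersections of at most $r$ conditions of the form $W_j\le t$, where $1\le r\le p$, then $\mem(\G,\alpha)=\Theta(r/\alpha)$. If $\G$ consists of all halfspaces, then $\mem(\G,\alpha)=\Theta(p/\alpha)$. The implied constants are universal.
\end{corollary}

Finally we drop the score, so that records are pairs $(W,Y)$ with an arbitrary distribution. A predictor $f$ is \emph{$\alpha$-multiaccurate}~\cite{hkrr,kim} if $|\EE[g(W)(f_y(W)-\one\{Y=y\})]|\le\alpha$ for all $g\in\G$ and $y\in[K]$. Multicalibration implies multiaccuracy, so the lower bounds below apply to it too.

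\begin{theorem}\label{thm:ma}
Theorem~\ref{thm:dichotomy} and Corollary~\ref{cor:natural} remain true when the goal in Definition~\ref{def:mem} is an $\alpha$-multiaccurate predictor. If $\G$ contains $r$ independent thresholds and the set $I$ must be fixed before the data are seen, then $\Omega\big((r/\alpha)\log(1/\alpha)\big)$ records are necessary.
\end{theorem}

The last bound has the order of the public samples used in~\cite{abm,bcmnuw}. For multiaccuracy, the logarithm can therefore be removed only by letting the learner choose what to memorize.

\section{Conclusion}

Memorization is a way of gaming fairness metrics on two groups, and it is a prerequisite for satisfying them on rich families of subgroups. In the worst case, tolerance $\alpha$ on a family of VC dimension $d$ costs $\Theta(d/\alpha)$ training records. This cost remains when nothing about the labels is left to learn and data are unlimited. All other records can be protected.

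The results have three limitations. First, the hard populations need attribute values of very high precision, since our proof obtains them from Ramsey's theorem. Some growth of the precision with $n$ is unavoidable, because a finite family requires no memorization. Fixing a grid of admissible cutoffs in advance is therefore a real remedy, at the price of leaving the other cutoffs unprotected. Second, our learner is not computationally efficient, and we have not optimized its sample size. Third, the parameters $r$ and $d$ in Theorem~\ref{thm:dichotomy} can differ, and we do not determine the constant in front of $1/\alpha$ for every family.

\begin{thebibliography}{99}\small
\bibitem{abm} N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.
\bibitem{abms} N. Alon, A. Beimel, S. Moran, U. Stemmer. Closure properties for private classification and online prediction. COLT, 2020.
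\bibitem{almm} N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
\bibitem{attias} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML, 2024.
\bibitem{bcmnuw} R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML, 2020.
\bibitem{blm} O. Bousquet, R. Livni, S. Moran. Synthetic data generators: sequential and private. NeurIPS, 2020.
\bibitem{brown} G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
\bibitem{bnsv} M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
\bibitem{chang} H. Chang, R. Shokri. On the privacy risks of algorithmic fairness. IEEE EuroS\&P, 2021.
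\bibitem{cummings} R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. UMAP Adjunct, 2019.
\bibitem{dubhashi} D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. Random Structures \& Algorithms, 1998.
\bibitem{feldman} V. Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.
\bibitem{fkl} V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
\bibitem{ggkm} B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.
\bibitem{guingona} V. Guingona, C. D. Hill. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. Annals of Pure and Applied Logic, 2015.
\bibitem{hlw} D. Haussler, N. Littlestone, M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
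\bibitem{hkrr} U. H\'ebert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
\bibitem{jagielski} M. Jagielski, M. Kearns, J. Mao, A. Oprea, A. Roth, S. Sharifi-Malvajerdi, J. Ullman. Differentially private fair learning. ICML, 2019.
\bibitem{klnrs} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM Journal on Computing, 2011.
\bibitem{kearns} M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. ICML, 2018.
\bibitem{kim} M. P. Kim, A. Ghorbani, J. Zou. Multiaccuracy: black-box post-processing for fairness in classification. AIES, 2019.
\bibitem{levi} A. Levi, Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.
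\bibitem{lls} Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. Journal of Computer and System Sciences, 2001.
\bibitem{livnimoran} R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.
\bibitem{lmnp} R. Livni, S. Moran, K. Nissim, C. Pabbaraju. Credit attribution and stable compression. NeurIPS, 2024.
\bibitem{mcsherry} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{pepin} B. Pepin, C. Igel, R. Selvan. When can memorization improve fairness? arXiv preprint, 2024.
\bibitem{sanyal} A. Sanyal, Y. Hu, F. Yang. How unfair is private learning? UAI, 2022.
\bibitem{schapire} R. E. Schapire. The strength of weak learnability. Machine Learning, 1990.
\bibitem{suleymanov} U. Suleymanov, I. Novruzova, K. Mammadov, N. Hasanova, M. Kantarcioglu. Auditing fairness-privacy trade-offs: subpopulation-level effects of fairness-enhancing algorithms. arXiv:2607.14607, 2026.
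\bibitem{ttv} L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection*{The populations and the attack}

Fix integers $B,M_0,v\ge1$ and put $M=2rBM_0$. Divide the \emph{sites} $1,\dots,M$ into $r$ consecutive \emph{lines} of equal length, and let $\ell(t)$ be the line of site $t$. Divide each line into $B$ consecutive \emph{pairs}. Each pair consists of a \emph{plus block} and a \emph{minus block}, both made of $M_0$ consecutive sites.

Take $r$ independent thresholds of length $H$. A \emph{placement} is a subset of $[H]$ of size $(M+1)v+M$, read in increasing order as
\[
V_0<j_1<V_1<j_2<\dots<j_M<V_M ,
\]
where each \emph{window} $V_t$ has $v$ elements. A placement defines a population as follows. Draw a uniform site $t$ and set $W=w_{\ell(t),j_t}$. Draw a bit $z$ that equals $1$ with probability $3/4$ on plus blocks and $1/4$ on minus blocks. Set $R_1=1/4+z/2$ and $R_2=1-R_1$, and draw $Y$ from $R$. We write $f(\ell,j,z)$ for the probability that $f$ predicts label $1$ on attribute value $w_{\ell,j}$ and the score given by $z$.

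The attack requests one prediction at each $(\ell,j,z)$ with $j$ in a window. Let $F_{\ell,z}(t)$ be the fraction of $j\in V_t$ for which the answer is label $1$. The attack \emph{reports} site $t$, and outputs $w_{\ell(t),j_t}$, if for some $z$
\[
|F_{\ell(t),z}(t)-F_{\ell(t),z}(t-1)|>\theta:=\frac{\zeta}{2M}.
\]
Distinct sites have distinct attribute values. Call a pair \emph{clean} if it contains no reported site.

\begin{lemma}\label{lem:attack}
Let $0<\zeta<1$, $M_0\ge64rB(2n+1)/\zeta^3$ and $v\ge64M^3/\zeta^3$. For large enough $H$ there is a distribution on placements such that, for every learner, the following hold with probability at least $1-\zeta$.
\begin{enumerate}
\item[(i)] Every reported site occurs in the sample.
\item[(ii)] For every clean pair there are $q_0,q_1\in[0,1]$ such that, for both values of $z$, the average of $f(\ell(t),j_t,z)$ over each of its two blocks is within $\zeta$ of $q_z$.
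\end{enumerate}
\end{lemma}

\begin{proof}
We first fix a learner and find one placement that works for it. Let $\kappa>0$ be small. Color each $J\subseteq[H]$ with $|J|\le n+2$ by the table of the numbers
\[
\big\lfloor \EE[f(\ell,j,z)f(\ell,j',z)]/\kappa\big\rfloor ,
\]
where the expectation is over the learner's randomness. The table has an entry for every $\ell$ and $z$, every $j,j'\in J$, and every training set whose records have a position in $J$, a line in $[r]$, a bit $z$ and a label. Elements of $J$ are referred to by their rank in $J$. The number of colors is bounded independently of $H$ and of the learner. By Ramsey's theorem, applied once for each size of $J$, for large $H$ there is a placement in which all subsets of the same size at most $n+2$ have the same color.

Use this placement and condition on the sample. The sampled positions cut the rest of the placement into gaps. By the choice of the coloring:
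\begin{quote}
$(*)$ For fixed $\ell,z$ and a fixed choice of two gaps, possibly equal, the values $\EE[f(\ell,j,z)f(\ell,j',z)]$, over distinct $j,j'$ in these respective gaps, lie in an interval of length $\kappa$.
\end{quote}
Given $f$, answers to distinct queries are independent with means given by $f$. So $(*)$ remains true when either factor is replaced by the indicator that the answer is label $1$.

Suppose that site $t$ is not sampled. Then $V_{t-1}\cup V_t$ lies in one gap. The difference $F_{\ell,z}(t)-F_{\ell,z}(t-1)$ is $1/v$ times a signed sum of $2v$ answers. In its square the diagonal terms contribute at most $2/v$. The signs of the off-diagonal terms sum to $-2v$, and their expectations lie within $\kappa$ of one nonnegative number. Hence
\[
\EE\big(F_{\ell,z}(t)-F_{\ell,z}(t-1)\big)^2\le 2/v+4\kappa .
\]
By Markov's inequality, (i) fails with probability at most $2M(2/v+4\kappa)/\theta^2$. This is at most $\zeta/2$ for small $\kappa$.

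For (ii), fix a block on line $\ell$ and a bit $z$, and put $D_t=f(\ell,j_t,z)-F_{\ell,z}(t)$. If $t$ is not sampled, then $j_t$ and $V_t$ lie in the same gap. Thus for distinct unsampled $t,t'$, expanding the product and using $(*)$ gives $|\EE D_tD_{t'}|\le2\kappa$. There are at most $(2n+1)M_0$ other ordered pairs $(t,t')$ in the block, and $|D_t|\le1$. The average $\bar D$ over the block therefore satisfies
\[
\EE\bar D^2\le(2n+1)/M_0+2\kappa .
\]
There are $4rB$ choices of block and bit. The probability that $|\bar D|>\zeta/2$ for one of them is at most $16rB((2n+1)/M_0+2\kappa)/\zeta^2$, which is at most $\zeta/2$ for small $\kappa$. On a clean pair, let $q_z$ be the value of $F_{\ell,z}$ at its first site. Throughout the pair, $F_{\ell,z}$ stays within $M\theta=\zeta/2$ of $q_z$. This gives (ii).

The choices of $\kappa$ and $H$ did not depend on the learner. Associate to each learner its vector of failure probabilities, indexed by the finitely many placements. These vectors form a convex set, since learners can be mixed, and each has a coordinate at most $\zeta$. By the minimax theorem, one distribution on placements has average failure probability at most $\zeta$ for all learners.
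\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
We may assume $\zeta\le\gamma/66$. Apply Lemma~\ref{lem:attack} with $B=\lfloor\gamma/(50\alpha)\rfloor\ge\gamma/(100\alpha)$. This gives (a) and the claims about $M$ and the number of queries.

Next we exhibit exactly fair classifiers. We specify each by its probabilities of predicting label $1$ at $z=0$ and $z=1$; otherwise it predicts label $2$. Using $(0,2/3)$ on plus blocks and $(1/3,1)$ on minus blocks gives $\PP(\Yhat=1\mid W)=1/2$ and accuracy $5/8$. Using $(0,5/7)$ and $(2/7,1)$ gives $\PP(\Yhat=Y\mid W,Y)=9/14$. The first classifier satisfies statistical parity on all subgroups, and the second satisfies equalized odds. Hence $\opt(0)\ge5/8$ for each metric.

For (b), assume that (ii) holds, that $\acc(f)\ge1/2+\gamma$, and that at most $\gamma rB$ sites are reported. We show that both versions of the fairness condition fail.

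The accuracy conditional on any pair is at most $3/4$. On a clean pair it is at most
\[
\tfrac12\big(\tfrac14+\tfrac{q_1}2\big)+\tfrac12\big(\tfrac34-\tfrac{q_0}2\big)+\zeta=\tfrac12+\tfrac{q_1-q_0}{4}+\zeta .
\]
Let $b_\ell$ be the maximum of $0$ and the values $q_1-q_0$ over the clean pairs on line $\ell$. At most a fraction $\gamma$ of the pairs are not clean, so $\gamma\le\gamma/4+\frac1{4r}\sum_\ell b_\ell+\zeta$. It follows that
\begin{equation}\label{eq:slope}
\frac1r\sum_\ell b_\ell\ge2\gamma .
\end{equation}

Consider \eqref{eq:gap} with $\yhat=1$, and with $u=1$ or $u=R_1$ according to the metric. Write $u_z$ for the value of $u$ at bit $z$, so that $1/u_0+1/u_1\le16/3$. On the two blocks of a clean pair, the conditional mean of $u(f_1-\rho)$ is within $\zeta$ of
\[
c_+=\tfrac34u_1(q_1-\rho)+\tfrac14u_0(q_0-\rho)
\quad\text{and}\quad
c_-=\tfrac14u_1(q_1-\rho)+\tfrac34u_0(q_0-\rho),
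\]
respectively. Solving gives $u_1(q_1-\rho)=(3c_+-c_-)/2$ and $u_0(q_0-\rho)=(3c_--c_+)/2$. Therefore $q_1-q_0\le11\max(|c_+|,|c_-|)$.

On each line with $b_\ell>0$ we can thus choose a block on which this conditional mean has absolute value at least $b_\ell/11-\zeta$. Each block has probability $1/(2rB)$. By \eqref{eq:slope}, the absolute contributions of the chosen blocks to $\EE[u(f_1-\rho)]$ sum to at least
\[
\frac{2\gamma/11-\zeta}{2B}\ge\frac{\gamma}{12B}.
\]
The blocks of one sign carry at least half of this sum. Their union $Z$ satisfies
\[
\big|\EE[\one_Z\,u(f_1-\rho)]\big|\ge\frac{\gamma}{24B}>2\alpha,
\qquad \PP(Z)\le\frac1{2B}.
\]
The set $Z$ has at most one interval on each line. On the population, it therefore has the form $\one_Z=g_a-g_{a'}$ with $a'\le a$. One of $g_a,g_{a'}$ then has weighted gap above $\alpha$, so $\Gamma(f)>\alpha$.

For the unweighted version, note that $|u(f_1-\rho)|\le1$ gives $\alpha<\PP(Z)\le1/2$. The weight of a gap on $Z$ is at most $\PP(Z)\le1/(2B)$. So the unweighted gap on $Z=g_a\setminus g_{a'}$ is at least $\gamma/12$ in absolute value.

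Under either fairness condition, more than $\gamma rB\ge\gamma^2r/(100\alpha)$ sites must therefore be reported.
\end{proof}

The next lemma connects the attack to Definition~\ref{def:mem}.

\begin{lemma}\label{lem:credit}
Suppose that the learner in Lemma~\ref{lem:attack} satisfies Definition~\ref{def:mem} with parameters $(\eps,\delta)$. With probability at least $1-\zeta-e^\eps n^2/M-n\delta$, both (i) and (ii) hold and every reported site is the site of a record in $I$.
\end{lemma}

\begin{proof}
Let $O$ be the set of reported sites if there are at most $n$ of them, and let $O=\emptyset$ otherwise. Under (i), $O$ is the reported set. Let $t_i$ be the site of record $i$, and let $O'$ be obtained from a run in which record $i$ is replaced by an independent copy. Conditioning on the placement, both datasets and the attack's randomness, and applying Definition~\ref{def:mem}, we get
\[
\PP(t_i\in O,\ i\notin I)\le e^\eps\,\PP(t_i\in O')+\delta\le e^\eps n/M+\delta .
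\]
The last step holds because $t_i$ is uniform and independent of $O'$. A union bound over $i$ finishes the proof.
\end{proof}

\subsection*{The learner}

Add the constant subgroup $1$ to $\G$ as an extra family. Let $\Phi$ consist of the $\mathbb R^K$-valued functions $\pm R$, $\pm e_\yhat$ and $\pm R_ye_\yhat$, where $e_\yhat$ is a standard basis vector. A \emph{test} is a product $g\varphi$ with $g\in\G$ and $\varphi\in\Phi$. Tests have Euclidean norm at most $1$ at every input. Given a distribution on records, we write
\[
\|h\|=(\EE|h|^2)^{1/2},\qquad \|h\|_*=\sup_{\text{tests }t}\EE\langle t,h\rangle .
\]
Then $\|\cdot\|_*$ is a seminorm and $\|h\|_*\le\|h\|$. The moments of two classifiers $f,f'$ differ by at most $\|f-f'\|_*$. Let $\Pi$ be the Euclidean projection onto $\Delta_K$, applied pointwise. It is $1$-Lipschitz.

The first lemma is the standard boosting argument, with the dependence on the starting point made explicit.

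\begin{lemma}\label{lem:boost}
Let $h,b$ take values in $\Delta_K$, with $\|h-b\|\le\sigma$, and let $\theta>0$. There are tests $t_1,\dots,t_T$, with $T\le\sigma^2/\theta^2$, such that $\|h-\Pi(b+\theta\sum_it_i)\|_*\le\theta$.
\end{lemma}

\begin{proof}
The convex function $\psi(s)=\max_{p\in\Delta_K}(\langle p,s\rangle-|p|^2/2)$ has gradient $\Pi(s)$. The potential
\[
D(s)=\EE\big[\psi(s)-\langle h,s\rangle+|h|^2/2\big]
\]
is nonnegative, and $D(b)=\|h-b\|^2/2$. Start at $s=b$. While some test has $\EE\langle t,h-\Pi(s)\rangle>\theta$, replace $s$ by $s+\theta t$. Since $\Pi$ is $1$-Lipschitz, each step lowers $D$ by at least $\theta^2-\theta^2/2$. So there are at most $\sigma^2/\theta^2$ steps.
\end{proof}

We will replace the subgroups in this sum by approximations built from a few shared records. We use the following theorem of~\cite{hlw}. For each family of VC dimension at most $d$ there is a deterministic rule, the \emph{one-inclusion predictor}, that maps $m$ labelled points to a $\{0,1\}$-valued function. For every member $g$ and every distribution, its expected error is at most $d/(m+1)$ when the points are independent draws labelled by $g$. We extend the rule arbitrarily to inconsistent labels.

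This controls the mean error. The next lemma controls the root mean square of the error at the same rate.

\begin{lemma}\label{lem:three}
Fix a finitely supported distribution, subgroups $g_1,\dots,g_T\in\G$ and $m\ge1$. There are three sequences of $m$ points in the support with the following property. Let $\hat g_i$ be the majority vote of the three one-inclusion predictors for the family of $g_i$, trained on these sequences labelled by $g_i$. Then
\[
e(x)=\frac1T\sum_i\one\{\hat g_i(x)\ne g_i(x)\}\quad\text{satisfies}\quad\|e\|\le\frac{3d}m .
\]
\end{lemma}

\begin{proof}
Put $\eta=d/m$. The \emph{error profile} of a single sequence is the function giving, at each $x$, the fraction of indices $i$ whose one-inclusion predictor errs at $x$. For every weight function $\omega\ge0$, some sequence has a profile $e'$ with $\EE[\omega e']\le\eta\,\EE\omega$. Indeed, this is trivial if $\EE\omega=0$, and otherwise it holds on average for a sample from the distribution reweighted by $\omega$.

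Choose profiles $e_1,e_2,e_3$ in turn, using the weights $1$, then $e_1+\eta$, then $e_1+e_2$. This gives
\[
\EE e_1\le\eta,\qquad
\EE[e_1e_2]+\eta\,\EE e_2\le2\eta^2,\qquad
\EE[e_1e_3+e_2e_3]\le\eta^2+\eta\,\EE e_2 .
\]
Adding the last two inequalities yields $\sum_{a<b}\EE[e_ae_b]\le3\eta^2$. A majority errs only if two of its voters err, so $e\le\sum_{a<b}\min(e_a,e_b)$. Hence $e^2\le3\sum_{a<b}e_ae_b$, and $\EE e^2\le9\eta^2$.
\end{proof}

With $m$ of order $d/\alpha$, one application of the last two lemmas leaves an error of constant norm. We correct this error by repeating the construction. Because the error shrinks, each repetition needs only about half as many records as the one before.

\begin{lemma}\label{lem:simulate}
Let $0<\kappa<1$. There are an integer $1\le k\le75d/\kappa$, a finite set $\mathcal D$ of descriptions with $\log|\mathcal D|=O((k+\log(NK))/\kappa^2)$, and a fixed rule that turns a sequence of $k$ records and a description into a classifier, such that the following holds. For every finitely supported distribution on records and every function $h$ from records to $\Delta_K$, some sequence in the support and some description give a classifier $f$ with $\|h-f\|_*\le3\kappa$.
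\end{lemma}

\begin{proof}
Let $J=\lceil\log_4(1/\kappa)\rceil\le1/\kappa$, and put
\[
\sigma_j=4^{-j},\qquad\theta_j=2^{-j}\kappa,\qquad m_j=\lceil12d\,\sigma_j/\theta_j\rceil .
\]
Let $h_0=h$, and let $b_0$ be constant and equal to the barycenter of $\Delta_K$. Then $\|h_0-b_0\|\le\sigma_0$.

Suppose that $j<J$ and $\|h_j-b_j\|\le\sigma_j$. Lemma~\ref{lem:boost} gives $T_j\le\sigma_j^2/\theta_j^2$ tests $g_i\varphi_i$ such that
\[
h_{j+1}:=\Pi\Big(b_j+\theta_j\sum_ig_i\varphi_i\Big)\quad\text{satisfies}\quad\|h_j-h_{j+1}\|_*\le\theta_j .
\]
Apply Lemma~\ref{lem:three} to these subgroups with $m=m_j$, choosing arbitrary sequences if $T_j=0$. Define, on all inputs,
\[
b_{j+1}:=\Pi\Big(b_j+\theta_j\sum_i\hat g_i\varphi_i\Big).
\]
Pointwise we have $|h_{j+1}-b_{j+1}|\le\theta_jT_j\,e$. Therefore
\[
\|h_{j+1}-b_{j+1}\|\le\frac{\sigma_j^2}{\theta_j}\cdot\frac{3d}{m_j}\le\frac{\sigma_j}4=\sigma_{j+1},
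\]
and the construction continues. The classifier $f=b_J$ satisfies
\[
\|h-f\|_*\le\sum_{j<J}\theta_j+\sigma_J\le3\kappa .
\]

The number of records used is $k=3\sum_{j<J}m_j\le72d/\kappa+3J\le75d/\kappa$. Given these records in order, $f$ is determined by its $\sum_jT_j\le2/\kappa^2$ terms. Each term is specified by its stage, its family, its function $\varphi_i$ and at most $k$ binary labels. In particular the subgroups $g_i$ themselves are not needed. We may thus take $|\mathcal D|\le(1+J(N+1)|\Phi|2^k)^{2/\kappa^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use Lemma~\ref{lem:simulate} with $\kappa=\alpha/100$, so that $k\le7500d/\alpha$.

\emph{The algorithm.} Form $U\subseteq[n]$ by keeping each index independently with probability $q=\eps/10$. If $U$ is empty, output $I=\emptyset$ and a fixed classifier. Otherwise, let $\acc_U$ and $\Gamma_U$ be computed from the empirical moments on $U$, and put
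\[
\Psi_U(f)=\acc_U(f)-\frac4\alpha\Big(\Gamma_U(f)-\tau-\frac\alpha2\Big)_+ .
\]
A \emph{candidate} is a sequence in $U^k$ together with a description in $\mathcal D$. It determines a classifier $f$ and the set $I$ of indices in the sequence. Choose a candidate with probability proportional to $\exp(\alpha|U|\Psi_U(f)/22)$ and output $(I,f)$.

\emph{Memorization.} Fix $i$ and a nonempty $V\subseteq[n]\setminus\{i\}$, and let $U=V\cup\{i\}$. The candidates for $V$ are exactly the candidates for $U$ with $i\notin I$. Passing from $V$ to $U$ changes each moment by at most $1/|U|$, and hence changes $\Psi$ by at most $(1+16/\alpha)/|U|$. Since $|\Psi|\le1+4/\alpha$, we get
\[
\big||U|\Psi_U(f)-|V|\Psi_V(f)\big|\le22/\alpha .
\]
The weight of each common candidate therefore changes by a factor between $1/e$ and $e$. The additional candidates for $U$ only increase the normalizing sum. So every candidate with $i\notin I$ is at most $e^2$ times as likely under $U$ as under $V$. If $U=\{i\}$, then $i\in I$ always.

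For an event $E$, let $\pi=\PP((I,f)\in E\mid i\notin U)$. This number does not depend on record $i$. By the previous paragraph,
\[
(1-q)\pi\le\PP\big((I,f)\in E,\ i\notin I\big)\le(1-q+e^2q)\pi
\]
for every value of record $i$. The ratio of the two bounds is at most $1+10q\le e^\eps$, as required.

\emph{Fairness and accuracy.} Fix $f^*$ with $\Gamma(f^*)\le\tau$ and $\acc(f^*)\ge\opt(\tau)-\kappa$. There are at most $L=n^k|\mathcal D|$ candidates. For the stated $n$, a Chernoff bound shows that with probability at least $1-\beta/3$,
\[
|U|\ge C_1\big(k+\log(LNK/\beta)\big)/\kappa^2 ,
\]
where $C_1$ is a large universal constant. Condition on such a $U$.

We use the standard VC bound. For a fixed $[0,1]$-valued function $h$ and a family of VC dimension at most $d$, the means of $gh$ over $m$ independent records are all within $O(\sqrt{(d+\log(1/\beta'))/m})$ of their expectations, with probability at least $1-\beta'$. The classifier of a fixed candidate is independent of the records in $U\setminus I$. Leaving out the records in $I$ changes an empirical moment by at most $k/|U|$. By a union bound, with probability at least $1-\beta/3$, all empirical moments of $f^*$ and of all candidates are within $\kappa$ of their population values.

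Apply Lemma~\ref{lem:simulate} to $f^*$ and the empirical distribution on $U$. It gives a candidate $f^\circ$ with
\[
\Gamma_U(f^\circ)\le\tau+4\kappa+6\kappa\le\tau+\alpha/2,\qquad\acc_U(f^\circ)\ge\opt(\tau)-5\kappa .
\]
Thus $\Psi_U(f^\circ)\ge\opt(\tau)-5\kappa$. The probability of choosing a candidate with $\Psi_U(f)<\opt(\tau)-6\kappa$ is at most $L\exp(-\alpha\kappa|U|/22)\le\beta/3$.

Any other choice has $\acc(f)\ge\opt(\tau)-7\kappa$. Its penalty term is at most $1+6\kappa$, so
\[
\Gamma(f)\le\tau+\frac\alpha2+\frac\alpha4(1+6\kappa)+4\kappa\le\tau+\alpha .\qedhere
\]
\end{proof}

\subsection*{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose first that the Littlestone dimension is infinite. The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take a learner as in the definition of $\mem(\G,\alpha)$. Use the populations of Theorem~\ref{thm:attack} with $\gamma=1/10$, $\zeta$ small and $M$ large. With probability at least $2/3$ the output has $\Gamma(f)\le\alpha$ and accuracy at least $5/8-\alpha\ge1/2+\gamma$. By Lemma~\ref{lem:credit}, with positive probability more than $r/(10^4\alpha)$ sites are reported and all of them belong to records in $I$. Hence $k>r/(10^4\alpha)$.

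Now let the Littlestone dimension be finite. We use two known facts. First, finite Littlestone dimension is preserved by finite unions of families and by Boolean combinations of a bounded number of members~\cite{abms}. Second, let $\mathcal C$ have finite Littlestone dimension and let $\kappa>0$. Then for large $n$ there is a $(1,1/(100n))$-differentially private algorithm that, with probability at least $2/3$, estimates the probabilities of all sets in $\mathcal C$ within $\kappa$~\cite{ggkm,blm}.

Put $\theta=\alpha/100$. Let $\mathcal F$ be the set of classifiers $\Pi(b_0+\theta\sum_{i\le T}t_i)$, where $b_0$ is the barycenter, the $t_i$ are tests and $T\le\theta^{-2}$. Applying Lemma~\ref{lem:boost} to a nearly optimal fair classifier shows that some member of $\mathcal F$ has $\Gamma\le2\theta$ and accuracy at least $\opt(0)-2\theta$.

Every moment of every $f\in\mathcal F$ is the expectation of a $[0,1]$-valued function of $R$ and of at most $\theta^{-2}+1$ subgroup memberships. This function is Lipschitz in $R$, with a constant depending only on $\alpha$ and $K$. Partition $\Delta_K$ into finitely many small cells. Let $\mathcal C$ consist of the sets that specify the cell of $R$ and at most $\theta^{-2}+1$ subgroup memberships. By the first fact, $\mathcal C$ has finite Littlestone dimension. If the cells and $\kappa$ are small enough, any two populations that agree within $2\kappa$ on $\mathcal C$ agree within $\theta$ on all these moments.

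The learner privately estimates the probabilities of $\mathcal C$ and picks any population $P'$ that is within $\kappa$ of the estimates. Among the $f\in\mathcal F$ with $\Gamma(f)\le6\theta$ under $P'$, it returns one whose accuracy under $P'$ is within $\theta$ of the supremum. If a choice is impossible, it returns a fixed classifier. When the estimates are correct, the choices are possible and the output has $\Gamma(f)\le10\theta$ and $\acc(f)\ge\opt(0)-5\theta$. The output is a function of the private estimates, so no record is memorized.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:natural}]
Let $w_{\ell,j}$ be $j$ times the $\ell$-th basis vector. The first family is a union of $\binom pr$ families of VC dimension $r$, one for each choice of attributes. It contains $r$ independent thresholds, given by $g_a=\one\{W_\ell\le a_\ell\text{ for all }\ell\le r\}$. Halfspaces have VC dimension $p+1$. They contain $p$ independent thresholds, given by $g_a=\one\{\sum_\ell W_\ell/(a_\ell+1/2)\le1\}$. Now apply Theorem~\ref{thm:dichotomy}.
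\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ma}]
For the upper bounds take $\Phi=\{\pm e_y\}$, so that the multiaccuracy error of $f$ is $\|e_Y-f\|_*$. Run the algorithm of Theorem~\ref{thm:upper} with $\Psi_U(f)$ equal to minus the empirical multiaccuracy error. Adding one record changes $|U|\Psi_U$ by at most $1$, so the proof of the memorization bound applies. Lemma~\ref{lem:simulate} with $h=e_Y$ gives a candidate of empirical error at most $3\kappa$. The same selection and concentration bounds give population error at most $6\kappa\le\alpha$.

For finite Littlestone dimension, repeat the proof of Theorem~\ref{thm:dichotomy} with sets that specify $Y$ in place of the cell of $R$. Return a member of $\mathcal F$ that is $\theta$-multiaccurate under $P'$. One exists by Lemma~\ref{lem:boost}.

For the lower bounds use Lemma~\ref{lem:attack} with $B=\lfloor1/(100\alpha)\rfloor\ge5$, $\zeta=1/20$ and $M$ large. Give the learner the bit $z$ as the label. Its output is then a function $f$ that does not depend on $z$, and the lemma applies. On a clean pair, $f$ has average within $\zeta$ of the same number on both blocks, while the label means are $3/4$ and $1/4$. One of the two blocks therefore has conditional bias at least $1/5$ in absolute value.

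Suppose that at least $r/2$ lines contain a clean pair, and choose one such block on each of them. Their absolute contributions to the bias sum to at least $1/(20B)$. The blocks of one sign form a set $g_a-g_{a'}$ with bias at least $1/(40B)>2\alpha$ in absolute value. So $f$ is not $\alpha$-multiaccurate.

Combining this with Lemma~\ref{lem:credit}, with probability at least $1/2$ more than half of the lines have a record of $I$ in each of their $B$ pairs. In particular $k>rB/2=\Omega(r/\alpha)$.

Finally suppose that $I$ is fixed in advance and $|I|\le\frac14rB\ln B$. Its records are independent, so a given pair contains none of them with probability $(1-1/(rB))^{|I|}\ge B^{-1/2}$. Occupancy counts are negatively associated~\cite{dubhashi}. A given line therefore has all its pairs occupied with probability at most $(1-B^{-1/2})^B\le e^{-\sqrt B}$. By Markov's inequality, this happens on more than half of the lines with probability at most $2e^{-\sqrt B}<1/2$, a contradiction. Hence $|I|>\frac14rB\ln B=\Omega((r/\alpha)\log(1/\alpha))$.
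\end{proof}

\end{document}
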